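# A SHORT PROOF OF THE ERROR BOUNDS FOR KRONECKER PRODUCT COVARIANCE ESTIMATION WITH MISSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the spectral norm bound of Zamanighomi, Wang, and Giannakis for the permuted empirical covariance matrix with missing data. After decoupling and conditioning, the error is a Gaussian matrix whose covariance is at most a multiple of the identity. Erasing, reweighting, and permuting entries all preserve this property. The theorem then follows from two applications of one estimate for Gaussian matrices, which we derive from the moments of the chi-square distribution. No tail bound for quadratic forms, covering argument, or union bound is used. The proof covers the whole range of parameters and gives a smaller failure probability. We also deduce the square error bound, with a smaller constant.

*Index Terms*— covariance estimation, Kronecker product, missing data, decoupling, Gaussian matrices

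## 1. INTRODUCTION

A sum of $r$ Kronecker products (KPs) becomes a matrix of rank at most $r$ when its entries are suitably permuted [12]. Tsiligkaridis and Hero [10] built their permuted rank-penalized least-squares (PRLS) covariance estimator on this fact. Zamanighomi, Wang, and Giannakis [13] extended PRLS to observations with missing entries. Their main theorem bounds the spectral norm of the permuted estimation error, and a bound on the square error (SE) follows from it.

The proof in [10] has two stages: a Bernstein-type inequality for a Gaussian quadratic form, and a union bound over coverings of two spheres. The paper [13] follows this plan, with its Lemma 1 as the first stage, and defers the details to a longer version that we have not seen. The first stage can be shortened by quoting the Hanson–Wright inequality [9], which moves the work into that inequality. For complete data, Puchkin and Rakhuba [8] obtain dimension-free bounds by replacing the coverings with a PAC-Bayesian inequality. They too start from an exponential moment bound for quadratic forms.

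In this paper, we show that neither stage is needed. We begin with the decoupling step used by Levina and Vershynin [6] and van Handel [11], which makes the error conditionally Gaussian. Those authors continue with coverings and with Gaussian process comparison, respectively. Our observation is that here it suffices to replace the conditional covariance by a multiple of the identity, on which the permutation has no effect. This costs a factor of order $\sqrt{1+d_1d_2/n}$, where $d_1,d_2$ are the factor dimensions and $n$ is the sample size. The theorem already allows such a factor, because $2d_1d_2\le d_1^2+d_2^2$.

*Notation:* As in [13], $\|\mathbf X\|_\infty$, $\|\mathbf X\|_F$, and $\|\mathbf X\|_*$ are the spectral, Frobenius, and nuclear norms. We write $\|\mathbf x\|$ for the Euclidean norm, $\langle\mathbf A,\mathbf B\rangle=\operatorname{Tr}(\mathbf A^T\mathbf B)$ for the inner product, $\circ$ for the entrywise product, and $\mathbf X^{(\alpha)}$ for the entrywise power. Logarithms are natural. The map $\mathcal P:\mathbb R^{d_1d_2\times d_1d_2}\to\mathbb R^{d_1^2\times d_2^2}$ places the vectorized $(i,j)$th block of size $d_2\times d_2$ in row $(i-1)d_1+j$. Our proofs use only that $\mathcal P$ permutes entries.

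## 2. SYSTEM MODEL

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $\mathcal N(\mathbf 0,\mathbf\Sigma_0)$ vectors in $\mathbb R^d$, where $d=d_1d_2$. The observations are $\mathbf z_t=\mathbf\Gamma_t\mathbf x_t$, where the $\mathbf\Gamma_t$ are arbitrary fixed diagonal matrices with entries in $\{0,1\}$. As in [13], the weights
$$\mathbf W(i,j):=\frac1n\sum_{t=1}^n\mathbf\Gamma_t(i,i)\mathbf\Gamma_t(j,j)$$
are assumed positive. With $\mathbf Z:=[\mathbf z_1,\dots,\mathbf z_n]$, we have $E[\mathbf Z\mathbf Z^T]=n\mathbf W\circ\mathbf\Sigma_0$. Hence
$$\hat{\mathbf\Sigma}_n:=\tfrac1n\,\mathbf W^{(-1)}\circ(\mathbf Z\mathbf Z^T)$$
is unbiased. Put $\hat{\mathbf P}_n:=\mathcal P(\hat{\mathbf\Sigma}_n)$, $\mathbf P_0:=\mathcal P(\mathbf\Sigma_0)$, and $\mathbf D_n:=\hat{\mathbf P}_n-\mathbf P_0$.

Given a singular value decomposition $\hat{\mathbf P}_n=\sum_i\sigma_i\mathbf u_i\mathbf v_i^T$, the generalized PRLS estimator is
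$$\hat{\mathbf\Sigma}_n^\gamma:=\mathcal P^{-1}(\hat{\mathbf P}_n^\gamma),\qquad \hat{\mathbf P}_n^\gamma:=\sum_i\max\left(0,\sigma_i-\tfrac\gamma2\right)\mathbf u_i\mathbf v_i^T. \tag{1}$$
Equivalently, $\hat{\mathbf P}_n^\gamma$ minimizes $\|\hat{\mathbf P}_n-\mathbf P\|_F^2+\gamma\|\mathbf P\|_*$ over $\mathbf P$ [2].

The effect of the misses is measured in [13] by
$$C_P:=\max_{\|\mathbf u\|=\|\mathbf v\|=1}(\mathbf u^{(2)})^T\mathcal P(\mathbf W^{(-2)})\,\mathbf v^{(2)}=\max_{i,j}\mathbf W(i,j)^{-2}\ge1. \tag{2}$$
The equality holds because $\mathbf u^{(2)}$ and $\mathbf v^{(2)}$ range over all probability vectors.

Taking the $\mathbf\Gamma_t$ to be fixed agrees with equation (5) of [13]. By conditioning, it also covers random patterns that are independent of the data. Patterns that depend on the data are mentioned in [13], but the theorem is false for them in general. For example, let $\mathbf\Sigma_0=\mathbf I$ and record $\mathbf x_t(i)$ exactly when $|\mathbf x_t(i)|\le1$. As $n\to\infty$, $C_P$ has a finite limit, while the diagonal entries of $\hat{\mathbf\Sigma}_n$ converge to a number less than one.

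## 3. SPECTRAL NORM BOUND

The following is Theorem 1 of [13], with a sharper probability. It involves two absolute constants $C_1,C_2$ that are left unspecified there. We allow any $C_1\ge4$ and $C_2\ge2$, and show after the proof that this includes every possible choice in [13].

**Theorem 1.** *Let $N:=\max(d_1,d_2,n)$, $m:=d_1^2+d_2^2+\log N$, and $C_0:=\max(C_1C_P,C_2\sqrt{C_P})$. Suppose that $0<\epsilon<\frac12$ and*
$$q\ge\max\left(\sqrt{2C_1C_P\ln(1+2/\epsilon)},\ 2C_2\sqrt{C_P}\ln(1+2/\epsilon)\right).$$
*Then*
$$\|\mathbf D_n\|_\infty\le\lambda:=\frac{q\|\mathbf\Sigma_0\|_\infty}{1-2\epsilon}\max\left(\frac mn,\sqrt{\frac mn}\right) \tag{3}$$
*with probability at least $1-e^{-qm/(8\sqrt{C_P})}\ge1-N^{-q/(2C_0)}$.*

The probability stated in [13] is $1-2N^{-q/(2C_0)}$. The endpoint $\epsilon=0$, also listed there, admits no finite $q$. The proof rests on one lemma.

**Lemma 1.** *Let $\mathbf G$ be an $a\times b$ matrix with centered, jointly Gaussian entries, such that $E\langle\mathbf A,\mathbf G\rangle^2\le s^2\|\mathbf A\|_F^2$ for all $\mathbf A$. Then, for every real $k\ge1$,*
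$$\left(E\|\mathbf G\|_\infty^{2k}\right)^{1/k}\le\frac{e\,s^2(a+k)(b+k)}{2k}. \tag{4}$$

*Proof.* We may take $s=1$, so that the covariance $\mathbf K$ of the entries satisfies $\mathbf K\preceq\mathbf I$. By Jensen's inequality, adding an independent centered Gaussian matrix with covariance $\mathbf I-\mathbf K$ can only increase the left side. We may therefore assume that the entries are i.i.d. $\mathcal N(0,1)$.

Let $\mathbf h\sim\mathcal N(\mathbf 0,\mathbf I_b)$ be independent of $\mathbf G$, and let $\mathbf v$ be a leading unit right singular vector of $\mathbf G$. Then
$$\|\mathbf G\|_\infty\,|\mathbf v^T\mathbf h|\le\|\mathbf G\mathbf h\|.$$
Given $\mathbf G$, we have $\mathbf v^T\mathbf h\sim\mathcal N(0,1)$. Given $\mathbf h$, we have $\mathbf G\mathbf h\sim\mathcal N(\mathbf 0,\|\mathbf h\|^2\mathbf I_a)$. Taking moments of order $2\ell$, where $\ell:=\lceil k\rceil$, gives
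$$\mu_1\,E\|\mathbf G\|_\infty^{2\ell}\le\mu_a\mu_b,\qquad \mu_j:=E(\chi_j^2)^\ell=j(j+2)\cdots(j+2\ell-2).$$
The AM–GM inequality gives $\mu_j^{1/\ell}\le j+\ell-1\le j+k$. Concavity of the logarithm gives $\ln\mu_1\ge\frac12\int_0^{2\ell}\ln x\,dx$, that is, $\mu_1^{1/\ell}\ge2\ell/e\ge2k/e$. Since $L^p$ norms increase with $p$, (4) follows. ∎

Bounds of this kind are classical [3]. The use of a random test vector goes back at least to Dixon [4], and averages replace coverings in a similar way in [1, 7].

*Proof of Theorem 1.* Rescale so that $\|\mathbf\Sigma_0\|_\infty=1$. The columns of $\mathbf Z$ are independent centered Gaussian vectors with covariances $\mathbf\Gamma_t\mathbf\Sigma_0\mathbf\Gamma_t\preceq\mathbf I$. Thus $\mathbf Z$ satisfies the hypothesis of Lemma 1 with $s=1$. Write $\mathcal L(\mathbf M):=\mathcal P(\mathbf W^{(-1)}\circ\mathbf M)$, so that $n\mathbf D_n=\mathcal L(\mathbf Z\mathbf Z^T-E[\mathbf Z\mathbf Z^T])$. Let $k\ge1$.

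*Step 1: Decoupling, as in [6].* Let $\tilde{\mathbf Z}$ be an independent copy of $\mathbf Z$. Then $\mathbf X:=(\mathbf Z+\tilde{\mathbf Z})/\sqrt2$ and $\mathbf Y:=(\mathbf Z-\tilde{\mathbf Z})/\sqrt2$ are independent, each has the law of $\mathbf Z$, and
$$\mathbf Z\mathbf Z^T-\tilde{\mathbf Z}\tilde{\mathbf Z}^T=\mathbf X\mathbf Y^T+\mathbf Y\mathbf X^T.$$
The two terms on the right have the same law. Jensen's inequality in $\tilde{\mathbf Z}$ and the triangle inequality therefore give
$$E\|\mathbf D_n\|_\infty^{2k}\le(2/n)^{2k}\,E\|\mathcal L(\mathbf X\mathbf Y^T)\|_\infty^{2k}. \tag{5}$$

*Step 2: Two applications of Lemma 1.* Given $\mathbf Y$, the matrix $\mathcal L(\mathbf X\mathbf Y^T)$ is centered Gaussian. For any $\mathbf A$, put $\mathbf B:=\mathbf W^{(-1)}\circ\mathcal P^{-1}(\mathbf A)$. By (2),
$$E_{\mathbf X}\langle\mathbf A,\mathcal L(\mathbf X\mathbf Y^T)\rangle^2=E_{\mathbf X}\langle\mathbf B\mathbf Y,\mathbf X\rangle^2\le\|\mathbf B\mathbf Y\|_F^2\le C_P\|\mathbf Y\|_\infty^2\|\mathbf A\|_F^2.$$
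Apply Lemma 1 conditionally to the $d_1^2\times d_2^2$ matrix $\mathcal L(\mathbf X\mathbf Y^T)$, with $s^2=C_P\|\mathbf Y\|_\infty^2$. Then apply it to the $d\times n$ matrix $\mathbf Y$, with $s=1$. From (5),
$$\left(E\|\mathbf D_n\|_\infty^{2k}\right)^{1/k}\le\frac{e^2C_P}{n^2k^2}\,(d_1^2+k)(d_2^2+k)(d+k)(n+k). \tag{6}$$

*Step 3: Markov's inequality.* Take $k:=\theta m$, where
$$\theta:=\frac{q}{8(1-2\epsilon)\sqrt{C_P}}\ge\frac{\ln(1+2/\epsilon)}{2(1-2\epsilon)}\ge\frac{15}8.$$
The first inequality uses $C_2\ge2$. For the second, the convex function $\ln(1+2/\epsilon)$ lies above its tangent at $\epsilon=\frac18$, which is $\ln17+\frac{16-128\epsilon}{17}\ge\frac{64}{17}(1-2\epsilon)$.

With this choice, $\lambda^2=64C_P\,k\theta\max(m,n)/n^2$. Since $2d\le d_1^2+d_2^2\le m$, the AM–GM inequality gives
$$(d_1^2+k)(d_2^2+k)(d+k)\le\left(\tfrac m2+k\right)^3\le\left(\tfrac{19}{15}k\right)^3.$$
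Also, $n+k\le(1+\theta)\max(m,n)\le\frac{23}{15}\theta\max(m,n)$. By (6) and Markov's inequality,
$$\mathbb P\left(\|\mathbf D_n\|_\infty>\lambda\right)\le\left[\frac{e^2}{64}\left(\frac{19}{15}\right)^3\frac{23}{15}\right]^k\le0.36^k\le e^{-k}.$$
Finally, $k\ge qm/(8\sqrt{C_P})\ge q\log N/(2C_0)$, because $C_0\ge4C_P\ge4\sqrt{C_P}$. ∎

We now justify the range of $C_1$ and $C_2$. These are the constants in Lemma 1 of [13]. For $d=1$, unit variance, and no misses, that lemma asserts
$$\mathbb P\left(|\chi_n^2/n-1|\ge\delta\right)\le2e^{-n\delta^2/(C_1+C_2\delta)}.$$
By Cramér's theorem, $-\frac1n\ln\mathbb P(\chi_n^2/n\ge1+\delta)$ tends to $\frac12(\delta-\ln(1+\delta))$. Hence
$$\frac{\delta^2}{C_1+C_2\delta}\le\frac{\delta-\ln(1+\delta)}2\qquad\text{for all }\delta>0.$$
Letting $\delta\to0$ forces $C_1\ge4$, and letting $\delta\to\infty$ forces $C_2\ge2$.

The same proof gives a mean-square bound without a logarithm. Lemma 1 with $k=\min(a,b)$ implies $E\|\mathbf G\|_\infty^2\le es^2(a+b)$. Using this estimate in Step 2, together with (5) for $k=1$, we obtain
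$$E\|\mathbf D_n\|_\infty^2\le4e^2C_P\|\mathbf\Sigma_0\|_\infty^2\,\frac{d_1^2+d_2^2}{n}\left(1+\frac{d_1d_2}n\right).$$
The square-root rate therefore holds as soon as $n\ge d_1d_2$, whereas (3) gives it for $n\ge m$.

## 4. SE BOUND

The passage from Theorem 1 to the SE is deterministic. We include it so that both theorems of [13] are proved in full. It follows the subgradient argument of Koltchinskii, Lounici, and Tsybakov [5]; see also [10, Theorem 2].

**Theorem 2.** *In the setting of Theorem 1, let $\gamma=2\lambda$. Whenever (3) holds, and hence with probability at least $1-N^{-q/(2C_0)}$,*
$$\|\hat{\mathbf\Sigma}_n^\gamma-\mathbf\Sigma_0\|_F^2\le\inf_{\mathbf P}\left\{\|\mathbf P-\mathbf P_0\|_F^2+\gamma^2\operatorname{rank}(\mathbf P)\right\}. \tag{7}$$

*Proof.* Put $\mathbf S:=\hat{\mathbf P}_n^\gamma$ and $\mathbf R:=\hat{\mathbf P}_n-\mathbf S$. The left side of (7) equals $\|\mathbf S-\mathbf P_0\|_F^2$. By (1), $\|\mathbf R\|_\infty\le\lambda$ and $\langle\mathbf R,\mathbf S\rangle=\lambda\|\mathbf S\|_*$.

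Fix $\mathbf P$ of rank $j$. In orthonormal bases of its left and right singular vectors, write
$$\mathbf P=\begin{bmatrix}\mathbf\Lambda&\mathbf 0\\\mathbf 0&\mathbf 0\end{bmatrix},\qquad\mathbf D_n=\begin{bmatrix}\mathbf D_{11}&\mathbf D_{12}\\\mathbf D_{21}&\mathbf D_{22}\end{bmatrix},\qquad\mathbf T:=\begin{bmatrix}\lambda\mathbf I_j&\mathbf 0\\\mathbf 0&\mathbf D_{22}\end{bmatrix},$$
where $\mathbf\Lambda$ is a positive diagonal $j\times j$ matrix. Then $\|\mathbf T\|_\infty\le\lambda$ and $\langle\mathbf T,\mathbf P\rangle=\lambda\|\mathbf P\|_*$. With $\mathbf\Delta:=\mathbf S-\mathbf P$, duality of the spectral and nuclear norms gives
$$\langle\mathbf R-\mathbf T,\mathbf\Delta\rangle=\left(\lambda\|\mathbf S\|_*-\langle\mathbf T,\mathbf S\rangle\right)+\left(\lambda\|\mathbf P\|_*-\langle\mathbf R,\mathbf P\rangle\right)\ge0.$$
Since $\mathbf S-\mathbf P_0=\mathbf D_n-\mathbf R$, it follows that
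$$\begin{aligned}\|\mathbf S-\mathbf P_0\|_F^2-\|\mathbf P-\mathbf P_0\|_F^2&=2\langle\mathbf D_n-\mathbf R,\mathbf\Delta\rangle-\|\mathbf\Delta\|_F^2\\&\le2\langle\mathbf D_n-\mathbf T,\mathbf\Delta\rangle-\|\mathbf\Delta\|_F^2\le\|\mathbf D_n-\mathbf T\|_F^2.\end{aligned}$$
Every row and column of $\mathbf D_n$ has norm at most $\lambda$. Therefore
$$\|\mathbf D_n-\mathbf T\|_F^2\le2j\lambda^2+2\|\mathbf D_{11}\|_F^2+\|\mathbf D_{12}\|_F^2+\|\mathbf D_{21}\|_F^2\le4j\lambda^2=\gamma^2j.\qquad∎$$

Theorem 2 of [13] has the same $\gamma$, restricts the infimum to rank at most $r$, and has the additional factor $(1+\sqrt2)^2/4>1$ in front of $\gamma^2$. It thus follows from (7). In particular, if $\mathbf\Sigma_0$ is a sum of $r$ KPs of $d_1\times d_1$ and $d_2\times d_2$ matrices, the choice $\mathbf P=\mathbf P_0$ bounds the SE by $r\gamma^2$.

## 5. CONCLUSIONS

We have proved the spectral norm and SE bounds of [13] for every fixed pattern of misses with positive weights, every covariance matrix, and every sample size. The spectral norm bound reduces to the product of the norms of two Gaussian matrices, of sizes $d_1^2\times d_2^2$ and $d\times n$. The misses enter only through the inequality $\mathbf\Gamma_t\mathbf\Sigma_0\mathbf\Gamma_t\preceq\|\mathbf\Sigma_0\|_\infty\mathbf I$ and the smallest entry of $\mathbf W$.
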